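# The Price of Random-Energy Secret Sharing beyond Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-energy model (REM) implements threshold secret sharing, in which only the number of shares matters. We ask which other rules of access random energies can enforce, and how many spins this takes. We consider sums of independent REMs acting on blocks of spins: a secret, $n$ shares, and auxiliary blocks that are dealt to nobody. The secret length tends to infinity with the number of blocks fixed. We obtain the entropy of every union of blocks at every temperature and show that every monotone rule can be enforced. For almost all rules, the least number of spins per secret bit is $2^{n+o(n)}$ without auxiliary blocks. It is $2^{n/2+o(n)}$ when the number of auxiliary blocks allowed lies between a fixed polynomial and $2^{o(n)}$, and it falls to $O(n^4)$ when doubly exponentially many are allowed. Some rules stay exponentially expensive however many blocks are used. Among rules in which every party matters, we also identify exactly those that reach the optimum of $n+1$ spins per secret bit.

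---

Trust is rarely a matter of head count. A vault may be meant to open for two directors, or for one director and the auditor, but never for the clerks, however many turn up. Such a rule is an *access structure*: a family $\mathcal A$ of authorized subsets of $n$ parties that is closed under supersets, contains the full set and omits the empty one. Threshold schemes [1] cover the rules that depend on numbers alone. All other rules can be enforced too [2], but at a price. For linear schemes with a one-bit secret, shares of $2^{n/2+o(n)}$ bits are sufficient for every structure and necessary for almost all [3]. Nonlinear schemes bring almost all structures down to $2^{\tilde O(\sqrt n)}$ bits [4]. For very long secrets, a polynomial overhead suffices when the rule departs from a threshold at a single coalition size [5].

These savings rest on carefully arranged algebraic cancellations. Ngampruetikorn and Schwab [6] found that thresholds, at least, need no algebra. They cut a Gibbs sample of the random-energy model (REM) [7] into a secret and $n$ shares. To leading order in the system size, the pieces form a threshold scheme, and at one temperature it uses only $n+1$ spins per secret bit. The REM, however, registers nothing about a coalition except how many spins it holds.

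A natural way to break this symmetry is to add several independent REMs, each acting on some of the blocks. This is the nonhierarchical generalized REM of Bolthausen and Kistler, who computed its free energy [8] and studied its ultrametricity [9]. A designer may choose which blocks interact and how strongly, but every energy level is left to chance. What can be shared in this way, and at what cost?

In this Letter, we show that the answer depends dramatically on spins that no party ever sees. Let $R_b(\mathcal A)$ be the infimum of the number of spins per secret bit over models that enforce $\mathcal A$ with at most $b$ auxiliary blocks. Auxiliary spins count toward this cost, and the secret length tends to infinity before $n$ does. We prove that, for an absolute constant $C$ and all but a vanishing fraction of access structures,

$$
R_b(\mathcal A)=
\begin{cases}
2^{\,n+o(n)} & \text{if } b=0,\\
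2^{\,n/2+o(n)} & \text{if } Cn^5\le b\le 2^{o(n)},\\
O(n^4) & \text{if } b \text{ is unrestricted.}
\end{cases}
\tag{1}
$$

The lower bounds hold at every temperature. The upper bounds come with leakage and reconstruction errors that are exponentially small in the secret length. The last line uses doubly exponentially many blocks, but each REM in it couples only two of them. We also classify the structures that have an optimal point like that of Ref. [6], and show that some structures cost $2^{\Omega(n)}$ for every $b$.

We divide the spins into a finite set $V$ of blocks. Block $0$ is the secret, blocks $1,\dots,n$ are the shares, and the rest are auxiliary. Block $i$ has $\lceil a_iM\rceil$ spins, where $a_i>0$ is fixed and $M\to\infty$. For $J\subseteq V$, let $\sigma_J$ denote the configuration of the blocks in $J$. The Gibbs distribution is

$$
P(\sigma)=\frac1Z\exp\sum_J H_J(\sigma_J),\qquad H_J(\sigma_J)\sim\mathcal N(0,\,2Mw_J\ln2),
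\tag{2}
$$

with all entries independent. The sum runs over a family of nonempty sets, which we call *terms*. Their weights $w_J>0$ are proportional to the squared inverse temperature, so allowing arbitrary weights covers all temperatures. The energies are public, and entropies $S$, in bits, are computed at fixed energies.

Write $a(B)=\sum_{i\in B}a_i$ and

$$
\delta(B)=a(B)-\sum_{J\subseteq B}w_J .
\tag{3}
$$

This function is submodular: $\delta(B\cup B')+\delta(B\cap B')\le\delta(B)+\delta(B')$. Its minimizers among the supersets of a given set are therefore closed under unions.

*For all sizes and weights and every $A\subseteq V$, we have, in probability,*

$$
\frac{S(\sigma_A)}M\;\longrightarrow\; h(A)=\min_{B\supseteq A}\delta(B)-\min_{B}\delta(B).
\tag{4}
$$

A single term with $w_V=a(V)/t^2$ gives back the entropies of Ref. [6] at reduced temperature $t$. Minimizations of this form are familiar from sparse random graphs and model theory [10], where their relation to matroids is known [11]. They also resemble the minimal-cut entropies of random tensor networks [12].

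To prove Eq. (4), put $e_J(\sigma)=H_J(\sigma_J)/(M\ln2)$. To exponential order, this variable lies near a value $e$ with probability $2^{-Me^2/4w_J}$. In our units, Theorem 1 and Proposition 4 of Ref. [8] state that $M^{-1}\log_2Z$ converges almost surely to the maximum of

$$
\psi(e)=a(V)+\sum_J\Big(e_J-\frac{e_J^2}{4w_J}\Big)
\quad\text{subject to}\quad
\sum_{J\subseteq B}\frac{e_J^2}{4w_J}\le a(B)\ \text{ for all }B .
$$

The region is convex and $\psi$ is strictly concave, so the maximizer $e^*$ is unique. Moving a coordinate to the nearest point of $[0,2w_J]$ preserves the constraints and does not lower $\psi$. Hence $u_J\equiv e_J^{*2}/4w_J\le w_J$. Let $\delta_*$ be the function (3) with $u$ in place of $w$. The constraints say that $\delta_*\ge0$.

Fix $\epsilon>0$, and call $\sigma$ typical if $|e_J(\sigma)-e_J^*|\le\epsilon$ for all $J$. For any $\epsilon'>0$, Markov's inequality gives two facts with probability tending to one. No configuration violates a constraint by more than $\epsilon'$. Also, the configurations in any one cell of an $\epsilon'$-grid around a point $e$ contribute at most $2^{M[\psi(e)+O(\epsilon')]}$ to $Z$. Taking $\epsilon'$ small enough, we conclude that the typical configurations carry Gibbs probability $1-o(1)$. Each of them has probability $2^{-M[\delta_*(V)+O(\epsilon)]}$.

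The expected number of $\sigma_B$ that meet the typicality conditions for all $J\subseteq B$ is at most $2^{M[\delta_*(B)+O(\epsilon)]}$. Thus $S(\sigma_A)\le S(\sigma_B)\le M[\delta_*(B)+O(\epsilon)]$ for every $B\supseteq A$, with probability tending to one.

For the reverse bound, consider two configurations that agree on exactly the blocks in $B$. They share the entries with $J\subseteq B$, and their other entries are independent. The expected number of such typical pairs is at most $2^{M[2\delta_*(V)-\delta_*(B)+O(\epsilon)]}$. Two independent typical samples therefore agree on $A$ with probability at most $\sum_{B\supseteq A}2^{-M[\delta_*(B)-O(\epsilon)]}$. Shannon entropy is at least collision entropy, so

$$
\frac{S(\sigma_A)}M\;\longrightarrow\;\min_{B\supseteq A}\delta_*(B).
\tag{5}
$$

It remains to identify this limit. Let $T$ be the largest set with $\delta_*(T)=0$. If $J\not\subseteq T$, no tight constraint involves $e_J$, and so $u_J=w_J$. It follows that

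$$
\delta(B)=\delta_*(B)-\sum_{J\subseteq B\cap T}(w_J-u_J)\;\ge\;\delta_*(B)+\delta(T),
$$

with equality when $B\supseteq T$. Submodularity and $\delta_*\ge0$ give $\delta_*(B\cup T)\le\delta_*(B)$. The minima of $\delta$ and $\delta_*$ over the supersets of $A$ thus differ by $\delta(T)$. Taking $A=\emptyset$ shows that $\delta(T)=\min\delta$, which proves Eq. (4).

We now impose the requirements of secret sharing. Abbreviate $A\cup\{0\}$ to $A0$. A model *enforces* $\mathcal A$ if, for every coalition $A\subseteq\{1,\dots,n\}$,

$$
h(A0)-h(A)=\begin{cases}0&\text{if }A\in\mathcal A,\\ 1&\text{if }A\notin\mathcal A.\end{cases}
\tag{6}
$$

These are the leading-order correctness and secrecy conditions of Ref. [6], normalized so that the secret carries $M$ bits. The cost of the model is $R=a(V)$.

Our lower bounds assume only Eq. (6). The constructions behind Eq. (1) satisfy more. Call a model *strict* if $a_0=1$ and

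1. $\delta(B)>0$ for every nonempty $B$;
2. for $A\in\mathcal A$, every minimizer of $\delta$ among the supersets of $A$ contains $0$;
3. for $A\notin\mathcal A$, no minimizer among the supersets of $A0$ contains a term that involves $0$.

We show at the end that strict models satisfy Eq. (6) with exponentially small errors. There are finitely many sets $B$, so strictness persists over an open interval of temperatures.

*Every access structure has a strict model without auxiliary blocks.* Give weight $2$ to the term $A0$ for each minimal authorized set $A$, as in the classical construction [2]. Let $a_0=1$, and for each party let $a_i$ exceed by one the total weight of the terms containing $i$. Adding a party to $B$ then always raises $\delta$. Adding the secret lowers $\delta$ if $B$ is authorized, and completes no term otherwise. The three conditions follow, and

$$
R_0(\mathcal A)\le 1+n(1+2^n).
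\tag{7}
$$

How far can this cost be reduced? Suppose that every party $i$ belongs to some minimal authorized set $A$. Equation (6) gives $a_i\ge h(A)-h(A\setminus i)\ge1$, and also $a_0\ge1$. Hence $R\ge n+1$. Recall that the independent sets of a *transversal matroid* are those whose elements can be matched to distinct members of a fixed list of subsets, each element lying in its partner.

*When every party matters in this sense, the cost $n+1$ is attained if and only if $\mathcal A$ consists of the sets that span $0$ in the dual of a transversal matroid on $\{0,\dots,n\}$.*

Indeed, this cost forces $V=\{0,\dots,n\}$ and $a_i=1$ for all $i$. For any model with these sizes, Eq. (4) gives

$$
r(X)\equiv|X|+h(V\setminus X)-h(V)=\min_{Y\subseteq X}\big[\,|X\setminus Y|+w(\partial Y)\,\big],
\tag{8}
$$

where $\partial Y$ is the set of terms that meet $Y$ and $w(\cdot)$ is total weight. If the weights are the multiplicities in a list of subsets, König's theorem identifies $r$ as the rank function of its transversal matroid. Then $h$ is the dual rank function, which proves sufficiency.

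For necessity we use the Brickell–Davenport theorem in its polymatroid form [13]. It states that a monotone submodular $h$ with $h(\emptyset)=0$ and unit values on singletons is a matroid rank function if it obeys Eq. (6) for a structure in which every party matters. Our $h$ qualifies, being a limit of entropies, so $r$ is the rank function of the dual matroid.

If $X$ is a union of circuits of $r$, the minimum in Eq. (8) occurs at $Y=X$, because a minimizer omitting $i$ would give $r(X\setminus i)\le r(X)-1$. For any such sets $X_1,\dots,X_m$, inclusion–exclusion now yields

$$
\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}(-1)^{|I|+1}\,r\Big(\bigcup_{j\in I}X_j\Big)=w\Big(\bigcap_j\partial X_j\Big)\ge r\Big(\bigcap_jX_j\Big).
$$

By the Mason–Ingleton theorem [14], these inequalities characterize transversal matroids, which completes the proof. The optimal $(k,n)$ scheme of Ref. [6] corresponds to the list containing $n+1-k$ copies of $V$.

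We turn next to typical structures, beginning with the lower bounds in Eq. (1). By Eqs. (5) and (6), knowing $\delta_*$ with uniform error below $1/4$ determines $\mathcal A$. Moreover $\sum_Ju_J\le R$ at any temperature, because $\delta_*(V)\ge0$. On the other hand, there are at least $2^{\binom n{\lfloor n/2\rfloor}}$ access structures, since the middle-sized coalitions can be authorized freely. So if $o(2^n/\sqrt n)$ bits describe every $\delta_*$ of cost at most $R$ to this accuracy, almost all structures have no model of that cost.

First allow $b$ auxiliary blocks and put $\nu=n+1+b$, padding with empty blocks if necessary. The function $\delta_*$ is a signed sum of indicators $\mathbf 1[J\subseteq B]$ with total absolute weight at most $2R$. It is therefore the mean of a random function equal to $0$ or to $\pm2R\,\mathbf 1[J\subseteq B]$.

As in the standard sparsification argument [15], average $K=\lceil128R^2(\nu+1)\rceil$ independent samples. By Hoeffding's inequality, the error at a given $B$ reaches $1/4$ with probability at most $2e^{-(\nu+1)}$. Some choice of samples thus works for all $2^\nu$ sets, and it takes at most $K(\nu+2)$ bits to describe. For any sequence $b=b(n)$, almost all structures consequently satisfy

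$$
(n+1+b)\,R_b(\mathcal A)\ge2^{\,n/2-O(\log n)} .
\tag{9}
$$

Without auxiliary blocks the exponent doubles. Let $\nu=n+1$, $R\le2^n$ and $D=\sqrt{\nu\ln\nu}$. Call a set small if its size is below $\nu/2-D$, and large if its size is above $\nu/2+D$. There are at most $2^\nu/\nu^2$ sets of each kind. Record all $a_i$, the $u_J$ of small terms, and the values $\delta_*(B)$ of large sets, each to precision $2^{-\nu-5}$. This takes $O(2^n/n)$ bits.

For a set $B$ that is not large, these data give $\delta_*(B)$ up to a rounding error of $1/16$ and the weight of the non-small terms inside $B$. Each non-small term lies in at most $(\nu+1)^{2D}$ non-large sets. The missing weight therefore exceeds $1/8$ for at most $8R(\nu+1)^{2D}$ sets. We list these sets and their values, at $O(n)$ bits each, to complete the description. Hence almost all structures satisfy

$$
R_0(\mathcal A)\ge2^{\,n-O(\sqrt n\,\log^{3/2}n)} .
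\tag{10}
$$

Together with Eq. (7), this proves the first line of Eq. (1).

For the remaining upper bounds, we make the minimization in Eq. (4) perform a computation. Identify a set of blocks with its indicator vector. Then $\delta$ is a multilinear polynomial in $0/1$ variables whose coefficients of degree two or more are nonpositive. A *gadget* is any polynomial $G$ with this sign property, with its variables divided into inputs $x$, one output $y$, and internal variables.

Let $G^y(x)$ be the minimum of $G$ over the internal variables. The gadget *accepts* $x$ if $G^1(x)\le G^0(x)-1$, and *rejects* $x$ if $G^0(x)\le G^1(x)-1$. It may do neither. The *load* $\ell_i$ of a variable is the sum of the absolute coefficients of the monomials containing it, and the *size* $\|G\|$ is the sum of all loads. Fixing a variable to $0$ or $1$, or identifying two variables, preserves the sign property and does not increase the size.

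The simplest gadget is

$$
y\,\Big(2\theta-1-2\sum_{i=1}^m x_i\Big),\qquad \theta\in\{0,\dots,m+1\}.
\tag{11}
$$

It has size $O(m)$, accepts when at least $\theta$ inputs are on, and rejects otherwise. AND and OR are special cases.

Gadgets can be composed. Suppose $G_0$ has inputs $x'_j$ with loads $\ell_j$. Let $G_j$ have inputs $x$, output $x'_j$ and its own internal variables, and set $G=G_0+\sum_j\ell_jG_j$, with the $x'_j$ now internal. Then

$$
\|G\|\le\|G_0\|\,\big(1+\max_{j\ge1}\|G_j\|\big).
\tag{12}
$$

Flipping $x'_j$ changes $G_0$ by at most $\ell_j$. For either value of $y$, we may therefore restrict the minimization to those $x'$ with $x'_j=1$ whenever $G_j$ accepts and $x'_j=0$ whenever $G_j$ rejects. If $G_0$ accepts every such $x'$, then $G$ accepts $x$. The same holds for rejection.

*A gadget that accepts all authorized sets and rejects all others yields a strict model of cost at most $1+n+6\|G\|$, with at most one auxiliary block per non-input variable.* To see this, take

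$$
\delta=x_0-2x_0y+3G+\sum_{i=1}^n(3\ell_i+1)\,x_i ,
$$

dropping the constant term. Switching on a party raises $\delta$, so no minimizer adds parties to a coalition. For an authorized coalition, every minimizer has $y=1$ and hence $x_0=1$. For an unauthorized one, $y=0$ is better by at least $3-2$, whatever the value of $x_0$. This gives conditions 2 and 3.

To obtain condition 1, let $F$ be the largest global minimizer. It contains no party, and since the empty coalition is unauthorized, it contains neither $y$ nor the secret. Fix its variables to $1$ and drop the constant again. The resulting function is positive on nonempty sets. Submodularity gives $\delta(B\cup F)\le\delta(B)$, so its constrained minimizers are among the old ones, and conditions 2 and 3 survive. Its linear coefficients are its values on singletons, so they are positive and serve as block sizes. Fixing $F$ can only have lowered them, which gives the stated cost.

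It remains to build small gadgets. A *lookup* for an arbitrary function $f:\{0,1\}^n\to\{0,1\}$ is a gadget with $2n$ inputs $x_{j,0},x_{j,1}$ and the following property. On the input $x_{j,c}=\mathbf 1[z_j=c]$, it accepts if $f(z)=1$ and rejects if $f(z)=0$. Nothing is required on other inputs.

Almost all access structures reduce to lookups. Korshunov [16] proved that for almost every structure there is a $k$ such that all coalitions of size below $k$ are unauthorized and all those of size above $k+2$ are authorized. This theorem was first applied to share sizes in Ref. [4]. Fix such a structure and a lookup of size $s$ for its indicator function.

On coalitions of size exactly $l$, party $j$ is absent precisely when at least $l$ of the others are present. This is Berkowitz's device for simulating negation [17]. Feed that threshold into $x_{j,0}$, feed $x_j$ into $x_{j,1}$, and take the AND of the lookup with the test $|X|\ge l$. We obtain a gadget $G_{l,0}$ of size $O(ns)$ that accepts the authorized sets of size $l$ and rejects the unauthorized sets of size at most $l$.

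Larger unauthorized sets could still fool it, so we define recursively

$$
G_{l,d}(X)=\big[\text{at least }n-l\text{ of }\ G_{l,d-1}(X\setminus1),\dots,G_{l,d-1}(X\setminus n)\big],
\tag{13}
$$

using Eq. (11) and composition. We claim that $G_{l,d}$ accepts the authorized sets of size $l$ and rejects the unauthorized sets of size at most $l+d$. By induction, there are three cases.

- If $X$ is authorized and $|X|=l$, the $n-l$ copies with $j\notin X$ accept.
- If $X$ is unauthorized and $|X|<l+d$, all copies reject.
- If $X$ is unauthorized and $|X|=l+d$, the copies with $j\in X$ reject, which leaves fewer than $n-l$.

The OR of $G_{k,2}$, $G_{k+1,1}$, $G_{k+2,0}$ and the test $|X|\ge k+3$ thus decides $\mathcal A$ on every coalition. *For almost all structures, a lookup with size $s$ and $m$ variables gives a strict model of cost $O(n^3s)$ with $O(n^2m)$ auxiliary blocks.*

Our first lookup uses few variables. It adapts the Fourier representation of threshold circuits [15]. Expand $2f-1=\sum_Sc_S\chi_S$ in the parities $\chi_S(z)=(-1)^{\sum_{j\in S}z_j}$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_S|c_S|\le2^{n/2}$.

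Split the coordinates into $q=O(n/\log n)$ groups of size at most $\log_2n$. Introduce one feature for each statement "this subset of this group has this parity." There are $O(n^2)$ features, and each is an OR of at most $n$ ANDs of the inputs. The indicator $I_S$ of the event $\chi_S=\operatorname{sgn}c_S$ is a sum of $2^{q-1}$ products of $q$ features. Hence

$$
G=y\sum_{S:\,c_S\neq0}|c_S|\,(1-2I_S)
$$

is a gadget in the features, and it equals $-y(2f-1)$. Composing it with the gadgets for the features gives a lookup with $O(n^3)$ variables and size $2^{n/2+O(n/\log n)}$. Together with Eq. (9), this proves the second line of Eq. (1).

Our second lookup spreads a small total size over an enormous number of variables. Its wiring is a version of Potechin's amortized branching program [18]. What makes it usable here is that a reversible program can be written with the signs that random energies permit.

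Let $\Omega$ be the set of all functions $g:\mathbb F_2^n\to\mathbb F_2$. We use steps $p=1,\dots,2n$, which read the coordinates $j(p)=1,\dots,n,1,\dots,n$ in order. For $c\in\{0,1\}$, let $\pi_{p,c}$ be the permutation of $\Omega$ that adds $c$ to coordinate $j(p)$ of the argument of $g$. At step $p=n$ only, it then adds $f$ to the result. Choosing $c=z_{j(p)}$ at each step sends

$$
g\;\longmapsto\;g(\cdot+z)+f\;\longmapsto\;g+f(\cdot+z)
\tag{14}
$$

after $n$ and $2n$ steps, respectively. The value at the origin changes from $g(0)$ to $g(0)+f(z)$.

Introduce variables $v_{p,g}$ for $0\le p\le2n$ and $g\in\Omega$, and set

$$
G=\frac2{|\Omega|}\sum_{p=1}^{2n}\sum_{g\in\Omega}\Big[v_{p-1,g}+v_{p,g}-2\sum_{c=0,1}x_{j(p),c}\,v_{p-1,g}\,v_{p,\pi_{p,c}g}\Big].
\tag{15}
$$

Fix $v_{2n,g}=g(0)$ for all $g$, and identify $v_{0,g}$ with the output $y$ whenever $g(0)=0$. All nonlinear coefficients are nonpositive, and $\|G\|\le56n$.

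On the input that encodes $z$, exactly one value of $c$ survives at each step. Since $\pi_{p,c}$ is a permutation, we may reorder the sum of the $v_{p,g}$ to obtain

$$
G=\frac2{|\Omega|}\sum_{p,g}\big|\,v_{p-1,g}-v_{p,\pi_{p,c}g}\,\big|,\qquad c=z_{j(p)} .
$$

This expression counts domain walls along $|\Omega|$ chains that have no internal variable in common. Half of the chains start at a free variable and cost nothing. By Eq. (14), the other half join $y$ to the constant $f(z)$. The minimum is therefore exactly $|y-f(z)|$.

We have found a lookup of size $O(n)$ for every function, which proves the last line of Eq. (1). Cubic monomials can be removed at a constant factor in size, using the standard identity $-x_1x_2x_3=\min_{v\in\{0,1\}}v\,(2-x_1-x_2-x_3)$ [19]. Every REM in the resulting model then couples just two blocks.

The words "almost all" cannot be dropped. *For infinitely many $n$, there are explicit structures for which every model costs $2^{\Omega(n)}$, whatever its temperature and number of auxiliary blocks.* We prove this by trading random energies for generic linear equations and applying the rank method [20].

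Take a model that enforces $\mathcal A$, and fix a minimizer in Eq. (5) for each set. Require that these sets remain minimizers, that $\delta_*\ge0$, and that Eq. (6) hold. These are linear constraints with integer coefficients on the nonnegative numbers $a_i$ and $u_J$. They have a rational solution of no greater cost, with common denominator $L$.

Give block $i$ a total of $La_i$ real coordinates. For each term $J$, impose $Lu_J$ homogeneous linear equations with generic coefficients on the coordinates in $J$, and let $W$ be the solution space. By König's theorem, the rank of a generic matrix is the least number of rows and columns that cover its nonzero entries. The columns outside $A$ therefore have rank

$$
L\min_{B\supseteq A}\Big[a(B\setminus A)+\sum_{J\not\subseteq B}u_J\Big].
$$

The solutions that vanish on $A$ thus form a space of dimension $L[\delta_*(V)-h(A)]$, so the projection of $W$ onto $A$ has dimension $Lh(A)$.

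Let $\Pi_i$ be the projection of $W$ onto block $i$, and identify the image of $\Pi_0$ with $\mathbb R^L$. For authorized $A$, Eq. (6) gives linear maps $U_{A,i}$ with $\Pi_0=\sum_{i\in A}U_{A,i}\Pi_i$. For unauthorized $B$, it gives a right inverse $Q_B$ of $\Pi_0$ with $\Pi_iQ_B=0$ for all $i\in B$. Hence

$$
\sum_{i\in A\setminus B}U_{A,i}\,\Pi_iQ_B=\mathbb 1_L .
$$

Let $\Lambda$ be any real matrix with rows indexed by authorized sets $A$ and columns by unauthorized sets $B$. Let $\Lambda_i$ retain only the entries with $i\in A\setminus B$. The last identity expresses $\Lambda\otimes\mathbb 1_L$ as a sum over $i$ of the matrices $\Lambda_i\otimes\mathbb 1_{La_i}$, each multiplied on both sides by block-diagonal matrices. Comparing ranks gives

$$
R\ge\frac{\operatorname{rank}\Lambda}{\max_i\operatorname{rank}\Lambda_i}.
\tag{16}
$$

Pitassi and Robere [21] construct, for infinitely many $n$, an explicit monotone function and a real matrix for which this ratio is at least $2^{\alpha n}$, with $\alpha>0$ an absolute constant. The claim follows.

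Finally, we go beyond leading order. *In a strict model there is a $c>0$ such that, for all large integers $M$, the disorder averages obey*

$$
\mathbb E\,S(\sigma_0\mid\sigma_A)\le e^{-cM}\ \ (A\in\mathcal A),\qquad
\mathbb E\,S(\sigma_0\mid\sigma_A)\ge M-e^{-cM}\ \ (A\notin\mathcal A).
\tag{17}
$$

In the proof, $c$ may decrease from line to line. The variables $\lambda_J=2^{-Mw_J}e^{H_J}$ have mean one. Under the law tilted by $\lambda_J$, the variable $\log_2\lambda_J$ is Gaussian with mean $Mw_J$ and variance $O(M)$.

Call $K\subseteq V$ closed if $\delta(B)>\delta(K)$ for all $B\supsetneq K$. The empty set is closed by condition 1, and so is the largest minimizer among the supersets of any set. For closed $K$ and fixed $\sigma_K$, let $Y_K$ be the uniform average of $\prod_{J\not\subseteq K}\lambda_J$ over the remaining blocks.

Replacing each $\lambda_J$ by zero when it exceeds $2^{M(w_J+\epsilon)}$ changes $Y_K$ by an exponentially small amount in mean. Two configurations that agree on no block outside $K$ contribute independently. Sorting the other pairs by the set $B$ on which they agree bounds the variance of the truncated average by

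$$
\sum_{B\supsetneq K}2^{-M[\delta(B)-\delta(K)-O(\epsilon)]}.
$$

For small $\epsilon$, we conclude that $\mathbb E|Y_K-1|\le e^{-cM}$.

Let $\rho_K$ be the uniform distribution on $\sigma_K$ multiplied by $\prod_{J\subseteq K}\lambda_J$. The Gibbs marginal is $P_K=\rho_KY_K/Y_\emptyset$, and $\rho_K$ is independent of $Y_K$. Therefore

$$
\mathbb E\,\|P_K-\rho_K\|_1\le\mathbb E|Y_\emptyset-1|+\mathbb E|Y_K-1|\le e^{-cM}.
\tag{18}
$$

For unauthorized $A$, take $K$ to be the largest minimizer among the supersets of $A0$. By condition 3, $\rho_K$ does not depend on $\sigma_0$. The secret is thus exponentially close to being uniform and independent of $\sigma_A$. There are only $O(M)$ spins, so continuity of entropy gives the second half of Eq. (17).

For authorized $A$, take $K$ to be the largest minimizer among the supersets of $A$. The coalition searches for any extension of $\sigma_A$ to $K$ with $\lambda_J\ge2^{M(w_J-\epsilon)}$ for all $J\subseteq K$, and reads off its secret. By Eq. (18), we may evaluate this decoder under $\rho_K$. Jointly with the disorder, this is the law in which $\sigma_K$ is uniform and only its own entries are tilted.

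Under that law, the true configuration fails the test with exponentially small probability. An untilted entry passes with probability at most $2^{-M(w_J-\epsilon)}$, by Markov's inequality. The expected number of passing extensions that agree with the truth on exactly $B$ is then at most $2^{M[\delta(K)-\delta(B)+O(\epsilon)]}$. A wrong secret requires $0\notin B$, and condition 2 makes this exponent negative for small $\epsilon$. Fano's inequality completes the proof of Eq. (17).

In summary, sums of random energies can enforce every rule of access. The optimal point of the REM extends precisely to the rules defined by duals of transversal matroids. For a typical rule, spins that are dealt to nobody lower the cost from $2^{n+o(n)}$ to $2^{n/2+o(n)}$, and then to a polynomial. These are information-theoretic statements about very long secrets. The energy tables are exponentially large in $M$, and the polynomial construction needs $M$ to be at least doubly exponential in $n$. Equation (9) shows that polynomial cost requires exponentially many blocks for almost all rules. We do not know whether doubly exponentially many are necessary, nor whether $n^4$ can be lowered.
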